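# Generic superlinear convergence for convex programs with infinitely many constraints and approximants of order nearly two

Claude

*Autonomous unpublished manuscript*

## Problem statement and shape of the level sets

This note concerns the family of programs

$$\min\{F(x)-\langle c,x\rangle \mid x\in C,\ f_t(x)\le 0\ \forall t\in T\},\qquad c\in\mathbb R^n. \tag{P$_c$}$$

Their common admissible domain is called $S$, and a point $x^0\in S$ is known. As in Blum and Oettli [1], the data are represented by approximants $\Phi(x,\xi)$, $\varphi_t(x,\xi)$, which are available only for $x\in S$. The following is assumed throughout.

**(A1)**
- $C\subset\mathbb R^n$ is closed and convex, and $T$ is a compact metric space.
- $F$ and all $f_t$ are convex. $F$ is continuous on $C$, and $f_t(x)$ on $T\times C$.
- Some $\tilde x\in C$ satisfies $f_t(\tilde x)<0$ for all $t\in T$.
- For $x\in S$, the functions $\Phi(x,\cdot)$ and $\varphi_t(x,\cdot)$ are convex and continuous on $C$.

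The approximants are said to *have order* $q$ if there is an $M$, which may depend on $q$, such that

$$|\Phi(x,\xi)-F(\xi)|\le M|\xi-x|^q,\qquad |\varphi_t(x,\xi)-f_t(\xi)|\le M|\xi-x|^q \tag{A2}$$

for all $t\in T$, $x\in S$ and $\xi\in C$ with $|\xi-x|\le1$.

An *evaluation* at $y\in C$ tells whether $y\in S$ and, if so, returns $F(y)$ and the approximants at $y$. Let $x^k$ be the best admissible point after $k$ evaluations, and let $\delta^k$ be the excess of its objective value over the optimum.

The hypotheses of [1, theorem 3] imply (A1) and order 2. That theorem gives a method of feasible directions the error $O(1/k)$, and a linear rate under an additional strong convexity condition. Under (A1) we shall prove two things.

- If the approximants have every order $q<2$, then one fixed method achieves $(\delta^k)^{1/k}\to0$ for Lebesgue-almost every $c$ for which $P_c$ has a solution (theorem 2).
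- No deterministic method based on evaluations can do this if only one order $q<2$ is assumed, or if "almost every" is replaced by "every" (theorem 3).

These results are asymptotic, and no practical efficiency is claimed. A step of the method takes a number of evaluations which is at least exponential in $n$. Its parameters come from compactness arguments. Convex subproblems formed from the approximants are solved exactly and are not counted.

**Example:** Tangent planes have every order $q<2$ if the gradients have modulus of continuity $O(r\log(1/r))$, uniformly in $t$. There are increasing singular functions with this modulus [2]. If $F'$ is one of them, then for almost every $c$ in its range the second derivative at the solution is $+\infty$. So theorem 2 cannot rest on a Taylor expansion at the solution. Our substitute is theorem 1, which gives a nearly quadratic shape at *most* heights, in coordinates which change with the height.

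Let $U$ be the closed unit ball. Fix a closed ball $D$ about the origin which has integer radius and meets $S$. The function

$$g(c)=\max\{\langle c,\xi\rangle-F(\xi)\mid \xi\in S\cap D\}$$

is convex and Lipschitz. Where it is differentiable, $\hat x=\nabla g(c)$ is the only maximizer. For such $c$ and for $0<\lambda\le1$ put

$$E(y)=g(c)+\min\Big\{F(\xi)-\langle c,\xi\rangle+\frac{|\xi-y|^2}{2\lambda}\ \Big|\ \xi\in S\cap D\Big\}. \tag{1}$$

This Moreau envelope is finite and convex, and $\min E=E(\hat x)=0$. With $G=g+\frac\lambda2|\cdot|^2$, the function $u\mapsto E(\hat x+u)$ is the conjugate of

$$w\mapsto G(c+w)-G(c)-\langle\nabla G(c),w\rangle. \tag{2}$$

By Alexandrov's theorem [3], a finite convex function has a second-order expansion almost everywhere. Since $g$ is also Lipschitz, for almost every $c$ the function (2) is bounded by a multiple of $|w|^2$, uniformly in $\lambda$. Thus for almost every $c$ there is a $K_0$ with

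$$|y-\hat x|^2\le K_0E(y)\qquad\forall y\in\mathbb R^n,\ \forall\lambda\in(0,1]. \tag{3}$$

Let $0<\varepsilon\le\frac12$. A height $\tau>0$ is called *$\varepsilon$-regular* if some matrix $B$ satisfies

$$\big|\tau^{-1}E(\hat x+Bu)-\tfrac12|u|^2\big|\le\varepsilon\qquad\text{for }|u|\le1/\varepsilon. \tag{4}$$

Such a $B$ is necessarily nonsingular.

The distributional Hessian of a convex function $G$ is a measure with positive semidefinite values [3]. If $G$ grows at most quadratically, let $H_G(m,V)$ be the integral of the density of the normal law $N(m,V)$ against this measure.

**Lemma 1:** Let $G_\nu$ be convex functions of at most quadratic growth with $G_\nu\ge G_\nu(0)=0$. Let $V_\nu\succeq I$, $V_\nu\to I$ and $H_{G_\nu}(0,V_\nu)=I$. Suppose that $H_{G_\nu}(w_\nu,\frac12I)\to I$ in probability, where $w_\nu$ has the law $N(0,V_\nu-\frac12I)$. Then $G_\nu\to\frac12|\cdot|^2$ locally uniformly.

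**Proof:** Let $\mu_\nu$ be the Hessian of $G_\nu$. Since $V_\nu\succeq I$, the integrals $\int e^{-|u|^2/2}\,d\operatorname{tr}\mu_\nu$ are bounded. Convexity and integration by parts give

$$\int G_\nu e^{-|u|^2/2}du\le\int\langle u,\nabla G_\nu\rangle e^{-|u|^2/2}du=\int e^{-|u|^2/2}\,d\operatorname{tr}\mu_\nu .$$

The value of a convex function at the centre of a ball is at most its mean over the ball. Hence the $G_\nu$ are locally uniformly bounded. Every subsequence therefore has a further subsequence converging locally uniformly to a convex $G$, and along it $\mu_\nu$ converges vaguely to the Hessian $\mu$ of $G$.

For fixed $w$, the function $e^{-|w-u|^2}e^{|u|^2/2}$ vanishes at infinity. Consequently

$$H_{G_\nu}(w,\tfrac12I)\to\pi^{-n/2}\int e^{-|w-u|^2}\mu(du)\qquad\forall w .$$

The laws of $w_\nu$ tend to $N(0,\frac12I)$ in total variation. So the right side equals $I$ almost everywhere, and by continuity everywhere. This means that $e^{-|u|^2}\mu(du)$ and $e^{-|u|^2}I\,du$ have the same Laplace transform. Hence $\mu=I\,du$, and $G\ge G(0)=0$ gives $G=\frac12|\cdot|^2$. q.e.d.

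From now on $J$ runs through the numbers $J_s=(3/2)^s$, $s=1,2,\dots$

**Theorem 1:** For $0<\varepsilon\le\frac12$ there is a $\theta_0(n,\varepsilon)>0$ with the following property. Fix $D$ and $0<\theta\le\theta_0$. Then, for almost every $c$ and all sufficiently large $J$, the envelope (1) with $\lambda=2^{-\theta J}$ is $\varepsilon$-regular at all but at most $\varepsilon J$ of the heights $2^{-j}$, $j=1,\dots,\lfloor2J\rfloor$.

The proof reveals a Gaussian vector $c$ gradually, with covariances adapted to $G$. This device is a form of Eldan's stochastic localization [4]. Counting exceptional scales by means of a bounded potential is familiar from [5] and [6].

**Proof:** Fix $J$, and put $N=\lfloor2J\rfloor+1$.

— Let $z_1,z_2,\dots$ be independent standard normal vectors. Start with $m_0=0$, $V_0=I$, $\tau_0=\lambda$. Writing $H_i=H_G(m_i,V_i)\succeq\lambda I$, define

$$V_{i+1}=\tfrac12\tau_iH_i^{-1},\qquad m_{i+1}=m_i+(V_i-V_{i+1})^{1/2}z_{i+1},$$

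$$X_{i+1}=H_i^{-1/2}H_{i+1}H_i^{-1/2},\qquad \tau_{i+1}=\tfrac12\tau_i\min\{1,\lambda_{\min}(X_{i+1})\}.$$

By induction $\tau_iH_i^{-1}\preceq V_i$. Hence $V_{i+1}\preceq\frac12V_i$, and the recursion is well defined. By the convolution rule for normal laws, $X_{i+1}$ has conditional mean $I$ given $z_1,\dots,z_i$.

The $m_i$ converge almost surely. Their limit $c$ has the law $N(0,I)$, because $\exp(\sqrt{-1}\langle v,m_i\rangle-\frac12\langle V_iv,v\rangle)$ is a bounded martingale for every $v$. Moreover

$$\zeta_i:=|V_i^{-1/2}(c-m_i)|\le\sum_{j\ge i}2^{-(j-i)/2}|z_{j+1}| .$$

Summed over $i<N$, the right side becomes a combination of the $|z_j|$ with weights at most 4 and total weight at most $4N$. By Chebyshev's inequality, with probability at least $1-1/N$,

$$\sum_{i<N}\zeta_i\le8\sqrt n\,N. \tag{5}$$

— For positive definite $X$ put $a=\operatorname{tr}X/n$ and

$$\psi(X)=\log\frac{1+a}2-\frac1{2n}\log\det X .$$

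By the inequality of the means, $\psi\ge0$, with equality only at $I$. We have $\det X\le e\,\lambda_{\min}(X)a^{n-1}$ and $(\frac{1+a}2)^{2n}\ge\frac14a^{n-1}$. Therefore

$$1/\lambda_{\min}(X)\le4e\cdot e^{2n\psi(X)}. \tag{6}$$

Also $\psi(X)\to\infty$ as $a\to\infty$. Thus $\psi(X)\to0$ forces $X\to I$.

The product $\Pi=\prod_{i=1}^N(\frac12+\frac1{2n}\operatorname{tr}X_i)$ has mean 1, so $\Pi\le J$ with probability at least $1-1/J$. Furthermore $H_0\preceq KI$, with $K$ independent of $\lambda$. On that event, for large $J$,

$$\sum_{i=1}^N\psi(X_i)=\log\Pi+\frac1{2n}\log\frac{\det H_0}{\det H_N}\le\log J+\frac12\log\frac K\lambda\le\theta J. \tag{7}$$

Let $\gamma>0$, and let $\pi_i$ be the conditional probability of $\psi(X_{i+1})>\gamma$ given $z_1,\dots,z_i$. The differences between the indicators of these events and the $\pi_i$ are orthogonal and bounded by 1. By Chebyshev's inequality and (7), outside a further event of probability at most $N^{-1/2}$,

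$$\sum_{i<N}\pi_i\le\theta J/\gamma+N^{3/4}. \tag{8}$$

— Put $Z=288\sqrt n/\varepsilon$. Call an index $i\ge1$ *quiet* if

$$\psi(X_i)\le\gamma,\qquad\psi(X_{i+1})\le\gamma,\qquad\pi_i\le\gamma,\qquad\zeta_i\le Z.$$

We claim that there is a $\gamma=\gamma(n,\varepsilon)$ such that, for quiet $i$, all heights in $(\tau_{i+1},\tau_i]$ are $\varepsilon$-regular at $c$.

Otherwise take a sequence of counterexamples with $\gamma\to0$, in which $g$, $\lambda$ and $i$ may vary. In each of them put $P=\tau_i^{1/2}H_i^{-1/2}$ and $\bar G(w)=G(m_i+Pw)/\tau_i$. Subtract an affine function so that $\bar G\ge\bar G(0)=0$.

The matrix $\bar V=P^{-1}V_iP^{-1}\succeq I$ has the eigenvalues of $X_i/\min\{1,\lambda_{\min}(X_i)\}$, so $\bar V\to I$. We have $H_{\bar G}(0,\bar V)=I$. Also $X_{i+1}=H_{\bar G}(w,\frac12I)$, where $w$ has the conditional law $N(0,\bar V-\frac12I)$. Since $\pi_i\le\gamma$, lemma 1 gives $\bar G\to\frac12|\cdot|^2$.

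The points $\bar c=P^{-1}(c-m_i)$ are bounded, as $\zeta_i\le Z$. Local uniform convergence of convex functions entails convergence of their gradients. Hence

$$\bar G(\bar c+w)-\bar G(\bar c)-\langle\nabla\bar G(\bar c),w\rangle\to\tfrac12|w|^2$$

locally uniformly, and the same holds for the conjugates. By (2) these conjugates are $u\mapsto E(\hat x+(\tau_iH_i)^{1/2}u)/\tau_i$. Eventually $\tau_{i+1}\ge\tau_i/4$. So (4) holds for all $\tau\in(\tau_{i+1},\tau_i]$, with $B=(\tau H_i)^{1/2}$. This contradiction proves the claim.

— By (5), (7) and (8), the number of indices $0\le i<N$ which are not quiet is at most

$$1+\frac{2\theta J}\gamma+\frac{\theta J}{\gamma^2}+\frac{N^{3/4}}\gamma+\frac{8\sqrt nN}Z .$$

By (6), the interval $(\tau_{i+1},\tau_i]$ contains at most $6+3n\psi(X_{i+1})$ powers of 2. At most $\theta J$ of our heights exceed $\tau_0$, and all of them exceed $\tau_N$. Since $N\le3J$, the number of irregular heights is at most

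$$\theta J\big(1+3n+12\gamma^{-1}+6\gamma^{-2}\big)+\tfrac12\varepsilon J+o(J).$$

Choose $\theta_0$ so that the first term is at most $\frac14\varepsilon J$. The set of those $c$ for which the assertion fails at $J$ is a Borel set, and we have shown that its Gaussian measure is $O(J^{-1/2})$. Since $\sum_sJ_s^{-1/2}<\infty$, the Borel–Cantelli lemma completes the proof. q.e.d.

## Iterative scheme and its analysis

The term $-\langle c,x\rangle$ can be absorbed into $F$ and $\Phi$ without affecting (A1) or (A2). We do so in this section, and write $\hat F$ for the optimal value.

The scheme has an integer parameter $\ell\ge1$ and a parameter $\theta\in(0,\frac1{20}]$, which is fixed in (14) below. It consists of *stages*. A stage with index $J$ starts from the best admissible point $x$ known so far, and uses

$$\lambda=2^{-\theta J},\quad p=2-\theta,\quad R=2^{-(1-\theta)J/2},\quad\beta=2^{-J/4},\quad\tau_*=2^{-3J/2},\quad W=x+RU .$$

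For $y\in S$ define the compact convex set

$$S(y)=\{\xi\in C\mid|\xi-y|\le\beta,\ \varphi_t(y,\xi)+|\xi-y|^p\le0\ \forall t\in T\},$$

which contains $y$. Inner approximations of this kind are used in [7], and two-sided models like (A2) in [8].

For $y\in W$ let $\hat y$ be the projection of $y$ onto $S(x)$. Let $y^+$ solve

$$\min\Big\{\Phi(\hat y,\xi)+\frac{|\xi-y|^2}{2\lambda}\ \Big|\ \xi\in S(\hat y)\Big\}, \tag{9}$$

and put

$$e(y)=F(y^+)+\frac{|y^+-y|^2}{2\lambda}.$$

This takes two evaluations, at $\hat y$ and at $y^+$. If one of these points is inadmissible, or if $y\notin W$, put $e(y)=+\infty$.

Let $\Gamma$ be the set of points of the lattice $(16\sqrt n)^{-1}\mathbb Z^n$ in $16nU$. The lattice cubes have diameter $1/16$. A stage updates a triple $(z,A,\tau)$. Initially $z=x$, $A=RI$, and $\tau$ is the least power of 2 with $\tau\ge2R^2/\lambda$. A *step* runs as follows.

**(i)** Compute $e$ on $z+A\Gamma$. Fit a quadratic polynomial $Q$ by least squares to the values on $z+A(\Gamma\cap U)$. If $Q$ is strictly convex, let $z'$ be its minimizer, put $\tau'=2^{-\ell}\tau$, and choose $A'$ with $Q(z'+A'u)=Q(z')+\frac14\tau'|u|^2$. Test whether

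$$e(z')\le e(z)+\tau,\qquad\big|e(z'+A'u)-e(z')-\tfrac14\tau'|u|^2\big|\le\tfrac1{64}\tau'\quad\forall u\in\Gamma\cap5U. \tag{10}$$

If so, the new triple is $(z',A',\tau')$.

**(ii)** In all other cases let $e_{\min}$ be the least value of $e$ on $z+A\Gamma$. Let $Y$ be the convex hull of the points of $z+A\Gamma$ with $e\le e_{\min}+\tau/4$. By John's theorem [9], if $Y$ has interior points, there are $z',A'$ with $z'+A'U\subset Y\subset z'+nA'U$. The new triple is $(z',A',\tau/2)$.

The stage ends when $\tau\le\tau_*$, or after $\lfloor J/\ell\rfloor$ steps, or when a step cannot be carried out. A step takes at most $4|\Gamma|$ evaluations. Part (ii) follows the classical idea of rounding a convex set by ellipsoids, cf. [10].

**Lemma 2:** Let the approximants have an order $q>p$. Let $g$ be differentiable at $c$, let $\hat x$ lie in the interior of $D$, and let (3) hold. There are numbers $\eta=\eta_J\to0$ such that, for large $J$ and every starting point with $F(x)-\hat F\le2^{-J}$, we have $|x-\hat x|\le R/2$ and

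$$E(y)\le e(y)-\hat F\le E(y)+\eta\big(E(y)+\tau_*\big)\qquad\forall y\in W. \tag{11}$$

**Proof:** Throughout, $J$ is large, and $K,K'$ denote constants independent of $J$, $x$, $y$.

— By convexity, $\hat x$ is the only solution of $P_c$, and $x\in D$. So $E(x)\le2^{-J}$, and (3) gives $|x-\hat x|\le R/2$. Since $q>p$, the errors in (A2) are at most the $p$-th power of the distance whenever the distance is at most $\beta$. Hence $S(v)\subset S$ for all $v\in S$, and $\hat y,y^+$ are admissible. As $|y^+-x|\le2\beta$, we have $y^+\in D$. This proves the left inequality in (11).

— Let $v\in S$, $\xi\in S\cap D$ and $a=|\xi-v|\le\beta/2$. Then there is a $\xi'\in S(v)$ with

$$|\xi'-\xi|\le Ka^p,\qquad\Phi(v,\xi')\le F(\xi)+Ka^p. \tag{12}$$

To see this, put $b=-\max_tf_t(\tilde x)>0$, $\vartheta=2(2a)^p/b$ and $\xi'=\xi+\vartheta(\tilde x-\xi)$. Since $p>1$, we have $\vartheta\le1$ and $|\xi'-v|\le2a$. Therefore

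$$\varphi_t(v,\xi')+|\xi'-v|^p\le f_t(\xi')+2(2a)^p\le-\vartheta b+2(2a)^p=0,$$

$$\Phi(v,\xi')\le F(\xi)+\vartheta\big(F(\tilde x)-\hat F\big)+(2a)^p .$$

— Let $y\in W$, and let $\bar y$ attain the minimum in (1). Put $\bar r=|\bar y-y|$ and $r=|y^+-y|$. From $\bar r^2\le2\lambda E(y)\le|y-\hat x|^2$ we get $\bar r\le2R$ and $|\bar y-x|\le3R$. Applying (12) with $v=x$, $\xi=\bar y$ gives $|\hat y-y|\le\bar r+K(3R)^p$. Thus

$$a:=|\bar y-\hat y|\le2\bar r+K(3R)^p\le5R .$$

Now apply (12) with $v=\hat y$, $\xi=\bar y$. Since $R/\lambda\to0$, the optimal value of (9) is at most

$$F(\bar y)+Ka^p+\frac{(\bar r+Ka^p)^2}{2\lambda}\le\hat F+E(y)+2Ka^p .$$

The number $e(y)$ exceeds this optimal value by at most $|y^+-\hat y|^p\le(r+\bar r+K(3R)^p)^p$. With $d=e(y)-\hat F$ we have $r^2,\bar r^2\le2\lambda d$. Consequently

$$d-E(y)\le K'\big((\lambda d)^{p/2}+R^{p^2}\big)\le K'\big(\lambda^{p/2}\tau_*^{-\theta/2}+R^{p^2}\tau_*^{-1}\big)(d+\tau_*).$$

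Here $\lambda^{p/2}\tau_*^{-\theta/2}=2^{-\theta J(1/4-\theta/2)}\to0$. Also $R^{p^2}/\tau_*\to0$, since $(1-\theta)p^2/2>1.8$. Solving for $d$ gives (11). q.e.d.

Put $L(\tau)=\{y\in W\mid E(y)\le\tau\}$. Call $(z,A,\tau)$ a *frame* if $A$ is nonsingular and

$$z+AU\subset L(\tau)\subset z+16nAU .$$

**Lemma 3:** Suppose that $\hat x\in W$, that (11) holds with $\eta\le2^{-\ell-9}$, and that $(z,A,\tau)$ is a frame with $\tau>\tau_*$.

a) The step can be carried out, and it produces a frame. It also evaluates an admissible point whose error is at most the new height.

b) There is an $\varepsilon=\varepsilon(n,\ell)\le1/(8\ell)$ with the following property. If $\eta\le\varepsilon$, and if (4) holds with $\hat x+\varepsilon^{-1}BU\subset W$, then the step ends in part (i).

**Proof:** Write $\bar e=e-\hat F$, and note that $F(y^+)-\hat F\le\bar e(y)$. The fit in (i) is well defined. Indeed, its nodes lie in $W$, and a quadratic polynomial vanishing on $\Gamma\cap U$ is zero.

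— Suppose (10) holds. All test points then lie in $W$ and have $\bar e\le6\tau$. By (11), they satisfy $0\le\bar e-E\le7\eta\tau\le\tau'/64$. So the convex function

$$\chi(u)=\big(E(z'+A'u)-E(z')\big)/\tau'$$

differs from $\frac14|u|^2$ by at most $\frac1{32}$ on $\Gamma\cap5U$.

Writing $u$ as a convex combination of the vertices of its lattice cube, we obtain

$$\chi(u)\le\tfrac14|u|^2+\tfrac1{32}+\tfrac1{1024}\qquad(|u|\le\tfrac92).$$

If $u_0$ is one of these vertices, then $\chi(u)\ge2\chi(u_0)-\chi(2u_0-u)$. With the parallelogram identity this gives

$$\chi(u)\ge\tfrac14|u|^2-\tfrac18\qquad(|u|\le4).$$

By convexity $\chi>3$ for $|u|\ge4$. Thus $\min\chi\ge-\frac18$, that is, $E(z')\le\tau'/8$. It follows that

$$z'+A'U\subset L(\tau')\subset z'+4A'U,\qquad\bar e(z')\le\tau' .$$

— Consider now part (ii), and measure lengths so that $AU$ is the unit ball. Convexity gives

$$(1-s)\hat x+sL(\sigma)\subset L(s\sigma)\qquad(0\le s\le1,\ \sigma>0). \tag{13}$$

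So $L(\tau/16)$ contains a ball of radius $1/16$, and hence a point of $z+A\Gamma$. By (11), $0\le e_{\min}-\hat F\le\tau/8$. Therefore $Y\subset L(\tau/2)$. Again by (11), $Y$ contains all points of $z+A\Gamma$ which lie in $L(\tau/8)$.

By (13), $L(\tau/8)$ contains a ball of radius $1/8$ about some point $w$. For $y\in L(\tau/8)$ it therefore contains the ball of radius $1/16$ about $\frac12(y+w)$, and with it a lattice cube around this point. Hence $Y\supset\frac12(L(\tau/8)+w)$.

Using (13) once more, we see that $Y$ contains a translate of $\frac18L(\tau/2)$. In particular $Y$ has interior points, and

$$L(\tau/2)-z'\subset8(Y-Y)\subset16nA'U .$$

This proves a).

— If b) were false, there would be counterexamples with $\varepsilon\to0$. Use the coordinates $v$ given by $y=\hat x+Bv$. By (4) and (11), both $E/\tau$ and $\bar e/\tau$ tend to $\frac12|v|^2$ locally uniformly. Eventually $L(\tau)$ lies between the balls of radii 1 and 2. So $z$, $A$ and $A^{-1}$ are bounded in these coordinates, and we may assume that they converge.

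The fit depends continuously on the data and reproduces quadratics. Hence $(Q-\hat F)/\tau\to\frac12|v|^2$. It follows that $Q$ is eventually strictly convex, that $z'\to0$, and that $A'^{\mathsf T}A'\to2^{-\ell-1}I$. Then $\bar e(z')/\tau\to0$, while $\bar e(z)\ge0$. The absolute values in (10), divided by $\tau$, also tend to 0. So (10) eventually holds, a contradiction. q.e.d.

With $\varepsilon$ from lemma 3 and $\theta_0$ from theorem 1 we now fix

$$\theta=\theta(n,\ell)=\min\{\theta_0(n,\varepsilon),\,1/(20\ell)\}. \tag{14}$$

**Lemma 4:** Let the approximants have an order $q>2-\theta$. For almost every $c$ for which $P_c$ has a solution, the solution is unique and there is a $J^*$ with the following property. Every stage with $J\ge J^*$ which starts with an error at most $2^{-J}$ finds an admissible point with error at most $2^{-3J/2}$.

**Proof:** For each of the countably many balls $D$, discard the null set on which $g$ is not differentiable, or (3) fails, or the conclusion of theorem 1 fails. For a remaining $c$ choose $D$ with a solution in its interior. This solution is $\hat x$, it is unique, and lemma 2 applies.

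On $W$ we have $E(y)\le|y-\hat x|^2/(2\lambda)\le2R^2/\lambda$. So the initial triple is a frame, and by lemma 3a) so are all later ones.

Let $\tau\le2^{-J}$ be $\varepsilon$-regular. By (3) and (4), the set $\hat x+\varepsilon^{-1}BU$ lies within the distance $\varepsilon^{-1}K_0^{1/2}2^{-J/2}$ of $\hat x$. For large $J$ this is at most $R/2$, so lemma 3b) applies.

All heights are powers of 2, and they decrease strictly. Before $\tau\le\tau_*$ is reached there are therefore at most

- $2\theta J+3$ steps with $\tau>2^{-J}$;
- $\varepsilon J$ steps at irregular heights $\tau\le2^{-J}$, by theorem 1;
- $J/(2\ell)+1$ steps at regular heights $\tau\le2^{-J}$, each of which divides $\tau$ by $2^\ell$.

For large $J$ the total is less than $\lfloor J/\ell\rfloor$. So the stage ends with $\tau\le\tau_*$, and lemma 3a) supplies the required point. q.e.d.

## Rate of convergence

The $s$-th *sweep* consists of the stages $J_1,\dots,J_s$. The *scheme with parameter $\ell$* performs the sweeps $s=1,2,\dots$ in succession.

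We also need a *base process*, of which we require only that its best admissible value tends to $\hat F$ when the solution is unique. Evaluating a dense sequence of $C$ will do, by continuity and the existence of $\tilde x$. So will the iteration of [1], under its own hypotheses.

The complete method gives the $k$-th evaluation to the base process if $k$ is odd. It gives it to the scheme with $\ell=4^j$ if $k$ is an odd multiple of $2^j$, $j\ge1$. The parameters of this method depend only on $n$. The points $x^k$ are admissible, and their objective values do not increase.

**Theorem 2:** Assume (A1).

a) For every $\rho>0$ there is a $q_0(n,\rho)<2$ with the following property. If the approximants have an order $q>q_0$, then

$$\limsup_{k\to\infty}\,(\delta^k)^{1/k}\le\rho$$

for almost every $c$ for which $P_c$ has a solution.

b) If the approximants have every order $q<2$, in particular if they have order 2, then

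$$(\delta^k)^{1/k}\to0,\qquad|x^k-\hat x|^{1/k}\to0$$

for almost every $c$ for which $P_c$ has a solution.

**Proof:** Fix $j$ and $\ell=4^j$. Let $q>2-\theta(n,\ell)$, and let $c$ be as in lemma 4. Owing to the base process, $\delta^k\to0$. Hence in every sufficiently late sweep the first stage with $J\ge J^*$ starts with an error at most $2^{-J}$. By lemma 4 and induction, all following stages of that sweep succeed. For large $s$, the error after sweep $s$ is thus at most $2^{-J_{s+1}}$.

Sweep $s$ takes at most $12|\Gamma|J_s/\ell$ evaluations. So the first $s+1$ sweeps take at most $36|\Gamma|J_{s+1}/\ell$. After $k'$ evaluations of this scheme, with $k'$ large, the error is therefore at most $2^{-\ell k'/(36|\Gamma|)}$.

Of the first $k$ evaluations the scheme receives $k'\ge2^{-j-1}k-1$. Consequently

$$\limsup_{k\to\infty}\,(\delta^k)^{1/k}\le2^{-2^j/(72|\Gamma|)} .$$

Choosing $j$ large proves a). Letting $j\to\infty$ proves the first assertion of b), since only countably many null sets are involved. The second follows from (3), which gives $|x^k-\hat x|^2\le K_0\delta^k$ for large $k$. q.e.d.

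If the set $\{x\in S\mid F(x)\le F(x^0)\}$ is bounded, as in [1], then $P_c$ has a solution for all $c$ near 0. The iteration of [1] may be run unchanged as the base process, each of its steps being counted as one evaluation. Its error bounds then persist, with $k/2$ in place of $k$, for every $c$ that satisfies its hypotheses, including the exceptional ones.

It remains to show that neither restriction in theorem 2b) can be removed. Here a *method* chooses each point as a Borel function of $c$ and of the results of earlier evaluations, the first point being $x^0$. Exact line searches are not included. Theorem 2 does not need them.

**Theorem 3:** Let a method be given. In both statements $f_t\equiv\varphi_t\equiv-1$, $F$ is convex and continuously differentiable, and $\Phi(x,\cdot)$ is its tangent plane at $x$.

a) For every $q\in(1,2)$ there is an $F$ on $C=[0,1]^n$, with approximants of order $q$, such that

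$$\liminf_{k\to\infty}\,(\delta^k)^{1/k}\ge\rho(q)>0$$

for almost every $c\in(0,1)^n$. The number $\rho(q)$ does not depend on the method.

b) There is a strongly convex $F$ on $C=\mathbb R^n$, with Lipschitz gradient, such that $\liminf(\delta^k)^{1/k}>0$ for $c=0$.

**Proof:** We treat $n=1$. In general one adds $\frac12\sum_{i>1}x_i^2$ and applies the argument to the first coordinate.

a) We use a random variant of a construction of Kahane [11]. Choose a multiple $m\ge16$ of 4 with $\nu=\log m/\log(2m)\ge q-1$.

— Start with the cell $[0,1]^2$. Each cell $I\times V$ receives an independent, uniformly distributed sign $\sigma$, and is replaced by $m$ cells arranged from its lower left to its upper right corner. These divide $V$ into equal parts. They divide $I$ into parts of relative length $(2+\sigma)/(2m)$ for the first and last $m/4$ cells, and $(2-\sigma)/(2m)$ for the others.

In the limit we obtain the graph of an increasing homeomorphism $u$ of $[0,1]$. Put $F(x)=\int_0^xu$. Cells of level $j$ have height $m^{-j}$ and width at least $(2m)^{-j}$. So $u$ is Hölder continuous with exponent $\nu$, and the tangents have order $q$.

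Each subdivision is symmetric about the centre of its cell. Hence $\int_Iu$ equals $|I|$ times the midpoint of $V$, whatever the signs in this cell and its descendants may be. Outside the interior of $I$, neither $F$ nor $F'$ depends on these signs.

— Number the parts $d=0,\dots,m-1$. A change of $\sigma$ moves the left end of part $d$ by $|I|\operatorname{dist}(d,\{0,m/2,m\})/m$. Call $d$ *good* if this distance from $\{0,m/2,m\}$ is at least 2. The two possible positions of a good part are disjoint. All but six digits are good.

Fix a $c$ whose good digits in base $m$ have the frequency $1-6/m\ge5/8$. Almost every $c$ has this property. Let $I_j\times V_j$ be the cell of level $j$ with $c\in V_j$, so that $\hat x\in I_j$. Let $\sigma_j$ be the sign of the cell $I_{j-1}\times V_{j-1}$, and condition on all signs outside this chain.

Let $y^{(j)}$ be the first evaluated point in the interior of $I_j$. Its existence and its position are determined by $\sigma_1,\dots,\sigma_j$. Let $\mathcal A_j$ be the event that $y^{(j-1)}$ exists and lies in the interior of $I_j$. If the $j$-th digit of $c$ is good, then $\mathcal A_j$ has conditional probability at most $\frac12$, given $\sigma_1,\dots,\sigma_{j-1}$.

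Suppose that one of the first $k$ points lies in the interior of $I_{8k}$. Then fewer than $k$ of the events $\mathcal A_1,\dots,\mathcal A_{8k}$ fail. For large $k$ there are $4k$ good digits among the first $8k$, and at least $3k$ of the corresponding events must occur. By the Azuma–Hoeffding inequality this has probability at most $e^{-k/2}$. Almost surely, therefore, for all large $k$ the first $k$ points avoid the interior of $I_{8k}$.

— For large $k$ there is a good digit in some position $i\in(8k,9k]$. It is neither $0$ nor $m-1$. So a whole cell $I'\times V'$ of level $i$, different from $I_i\times V_i$, lies between $x^k$ and $\hat x$. Thus

$$\delta^k\ge\int_{I'}|u-c|\ge\tfrac12|I'||V'|\ge\tfrac12(2m^2)^{-9k}.$$

By Fubini's theorem, almost every choice of the signs gives this bound for almost every $c$ and all large $k$.

b) This is a resisting-oracle argument in the manner of [10]. Take a $C^2$ function $b$ which vanishes outside $[-1,1]$ and equals $x$ on $[-\frac12,\frac12]$. Let $K=\max|b''|$, so that $K\ge1$. Start with $F(x)=\frac12x^2$, $z=0$, $r=1$.

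When the method chooses $y$, take $s=\pm1$ with $s(y-z)\le0$. Subtract $s\,r^2b((x-z)/r)/(3K)$ from $F$, and answer with the new function. Then replace $(z,r)$ by $(z+sr/(3K),\,r/(6K))$.

On the new interval $[z-r,z+r]$ the function equals $\frac12(x-z)^2$ up to a constant. This interval lies in the middle half of the old one, and its distance from $y$ is at least the new $r$. So later changes do not affect earlier answers, and the changes of $F''$ occur on disjoint sets.

The limit function is continuously differentiable, with $\frac23\le F''\le\frac43$ in the sense of distributions. Its minimizer is the common point of all the intervals. Hence $\delta^k\ge\frac13(6K)^{-2k}$. q.e.d.

For almost every $c$, theorem 2 replaces the sublinear and linear rates of [1] and [12] by a superlinear one, under weaker hypotheses than those of [1, theorem 3]. Later first-order methods for functional constraints [13], [14] reach $O(1/k^2)$, or a linear rate under strong convexity, and assume Lipschitz gradients. Their bounds are dimension-free and hold for every $c$, so in these two respects they are not superseded.

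The closest published superlinear results known to us use second or higher derivatives [15], [16], [17], or sharp growth, semismoothness and the optimal value [18]. Almost every linear perturbation of a convex problem is known to be nondegenerate [19], but this carries no rate. We know of no published result giving generic superlinear convergence for data without Lipschitz gradients, or identifying the order at which it ceases to be possible.
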